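\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\Hh}{\boldsymbol{H}_{k,\frac12}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\title{A One-Inequality Convergence Proof for the Low-rank Projected Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
This paper gives a short proof of convergence for the Low-rank Projected Proximal Gradient (LPPG) method of Yao and Dai, which recovers a spectrally sparse signal from some of its samples. The smooth part of the objective is quadratic, so each truncated singular value decomposition exactly minimizes the objective plus a squared seminorm. The inequality expressing this fact gives the subgradient inclusion, boundedness, the $O(1/K)$ rate and the criticality of accumulation points. Two assertions of the original theorem are false as printed, and we give a counterexample to each. First, its rate constant is too small. We replace it by a constant below $2\beta$, where $\beta$ is the Hankel enforcement parameter, and show that the order $\beta$ is necessary. Second, at the prescribed step size the steps need not tend to zero, although the subgradients always do. The steps vanish for every smaller step size, and also at the prescribed one when the limiting truncations are unique. All other assertions are proved as stated, with no added hypothesis.
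\end{abstract}

\section{Introduction}

Signals in imaging, radar and communications are often sums of a few complex exponentials, and often only some of their samples are available. The Hankel matrix of such a spectrally sparse signal has low rank, so its recovery can be posed as matrix completion \cite{chen}. The LPPG method of Yao and Dai \cite{yao} solves a penalized form of this problem by alternating a least-squares correction with a proximal gradient (PG) step. Their main result \cite[Theorem 1]{yao} concerns convergence to critical points and its rate. We give a simpler proof and correct the statement where it fails.

\subsection{Related Convergence Work}

\textit{Sufficient-decrease approach:} The proof in \cite{yao} follows the usual pattern for nonconvex PG methods \cite{abs,li}. The descent lemma shows that the steps vanish, subdifferential calculus turns small steps into small subgradients, and closedness of the limiting subdifferential gives criticality. Stronger forms of criticality are obtained in \cite{themelis,pauwels,olikier}. In particular, \cite{pauwels} derives a quadratic lower bound at accumulation points, as we do. With a constant step size $\gamma$, this approach needs $\gamma<1/L_f$, where $L_f$ is the Lipschitz constant of the gradient. We will see that LPPG has $\gamma=1/L_f$.

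\textit{Surrogate approach:} Daubechies, Defrise and De Mol \cite{ddd} viewed a thresholding step as exact minimization of the objective plus a quadratic form. Blumensath and Davies \cite{bd} applied this to hard thresholding, and our proof starts from the same device. The idea of bounding the squared gradient of the surrogate error by the error itself appears in Mairal \cite[Proposition 2.1]{mairal}, for continuous objectives on convex sets. The closest result is due to Zheng and Aravkin \cite[Theorem 4]{za}. For an iteration corresponding to LPPG without the least-squares correction, it gives the subgradient inclusion and the rate with constant $2\beta$, in terms of the optimality conditions for two blocks of variables. That theorem does not address boundedness, accumulation points or the full steps. Finally, Noll \cite{noll} uses a singular value gap to obtain a single low-rank limit for Cadzow's algorithm. Our uniqueness condition plays the same role.

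\subsection{Our Contributions}

\begin{enumerate}
\item \textbf{A Proof from One Inequality:} We write the surrogate property as inequality \eqref{eq:key}. As it stands, it is the subgradient inclusion. Evaluated at the previous point, it gives the rate, and its limit gives criticality. The proof needs no descent lemma, differentiation of a minimizer, subdifferential sum rule or closedness theorem, and criticality does not depend on the steps vanishing. The only result it quotes is the Eckart--Young theorem.

\item \textbf{Two Necessary Corrections:} Two small examples show that the printed rate constant and the unconditional vanishing of the steps are false. The literal statement of \cite[Theorem 1]{yao} therefore cannot be proved. We prove corrected forms of these two assertions and all the others unchanged.
\end{enumerate}

\subsection{Notation}

Complex vectors and matrices are indexed from zero and carry the real inner product $\langle\bX,\bY\rangle=\operatorname{Re}\operatorname{tr}(\bX^{\mathsf H}\bY)$. For a positive semidefinite operator $\cQ$, put $\|\bX\|_{\cQ}^2=\langle\bX,\cQ\bX\rangle$.

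Fix $1\le r<q\le p$ and $n=p+q-1$. The Hankel operator $\cH:\mathbb C^n\to\mathbb C^{p\times q}$ is given by $(\cH\bx)[i,j]=x_{i+j}$. Its adjoint sums each skew diagonal, so $\cH^*\cH=\operatorname{diag}(w_a)$, where $w_a\ge1$ is the length of skew diagonal $a$. We write $\mathcal T_r\bY$ for a rank-$r$ truncated singular value decomposition (SVD) of $\bY$, with ties resolved arbitrarily. By the Eckart--Young theorem \cite{ey}, it is a nearest matrix to $\bY$, in Frobenius norm, among those of rank at most $r$.

We write $\bG\in\partial F(\bX)$ if $F(\bX)$ is finite and, as $\bH\to\bX$,
\begin{equation}\label{eq:subgradient}
F(\bH)\ge F(\bX)+\langle\bG,\bH-\bX\rangle-o(\|\bH-\bX\|_F).
\end{equation}
The least norm of such a $\bG$ is denoted by $\|\partial F(\bX)\|_F$. This is the Fr\'echet subdifferential. It is contained in the limiting subdifferential \cite[Chapter 8]{rw}, so our theorem holds for either notion. The same is true of our examples: their iterates have rank exactly $r$, where the feasible set is a smooth manifold and the two notions agree.

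\subsection{Organization}

Section~\ref{sec:formulation} describes the objective, and Section~\ref{sec:method} states the algorithm and the theorem. Section~\ref{sec:examples} presents the counterexamples. Conclusions are drawn in Section~\ref{sec:conclusions}, and all proofs are in Section~\ref{sec:proofs}.

\section{The Optimization Formulation}\label{sec:formulation}

Let $\bs\in\mathbb C^n$ hold the samples observed on an index set $\Omega$, with zeros elsewhere, and let $\mathcal P_\Omega$ be the coordinate projection onto $\Omega$. For $\alpha,\beta>0$, define
\[
f(\bH)=\min_{\bx}\ \tfrac12\|\bs-\mathcal P_\Omega\bx\|^2
+\tfrac\beta2\|\bH-\cH\bx\|_F^2+\tfrac\alpha2\|\bx\|^2 .
\]
The objective $F$ of \cite{yao} equals $f$ on the closed set $\{\operatorname{rank}\bH\le r\}$ and equals $+\infty$ elsewhere. In particular $F\ge0$. Put
\begin{gather*}
d_a=\alpha+\mathbf 1_\Omega(a)+\beta w_a,\qquad \cL=\operatorname{diag}(1/d_a),\\
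\lambda=\max_a\frac{\beta^2w_a}{d_a}<\beta .
\end{gather*}

\begin{prop}\label{prop:quadratic}
The function $f$ is quadratic, with
\begin{equation}\label{eq:gradient}
\nabla f(\bH)=\beta\bH-\beta\cH\cL(\bs+\beta\cH^*\bH)
\end{equation}
and $(\beta-\lambda)\cI\preceq\nabla^2f\preceq\beta\cI$. The Lipschitz constant of $\nabla f$ is $L_f=\beta$.
\end{prop}

\begin{remark}
The strict inequality $L_f<\beta$ asserted in \cite[Proposition 1]{yao} overlooks the kernel of $\cH^*$. At the prescribed step size $\gamma=1/\beta$, the sufficient-decrease coefficient $(1/\gamma-L_f)/2$ used there is zero.
\end{remark}

\section{The Low-rank Projected Proximal Gradient Method}\label{sec:method}

\subsection{The Two Steps}

Write $\bH_k=\boldsymbol U_k\boldsymbol\Sigma_k\boldsymbol V_k^{\mathsf H}$, where $\boldsymbol U_k$ and $\boldsymbol V_k$ have $r$ orthonormal columns. The low-rank projection step takes $\Hh$ to be the minimizer of $f$ over $\{\boldsymbol U_k\boldsymbol\Sigma\boldsymbol V_k^{\mathsf H}:\boldsymbol\Sigma\in\mathbb C^{r\times r}\}$. This subspace is feasible and contains $\bH_k$, so
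\begin{equation}\label{eq:projection}
F(\Hh)\le F(\bH_k).
\end{equation}
The PG step is
\begin{equation}\label{eq:pg}
\bH_{k+1}=\mathcal T_r\big(\Hh-\gamma\nabla f(\Hh)\big).
\end{equation}
LPPG uses $\gamma=1/\beta$ and $\bH_0=\mathcal T_r\cH\bs$. Statements about $k\to\infty$ refer to the iteration without its stopping test.

\subsection{Convergence}

Denote the step and the residual by
\begin{align*}
\bD_k&=\Hh-\bH_{k+1},\\
\bG_k&=\nabla f(\bH_{k+1})-\nabla f(\Hh)+\tfrac1\gamma\bD_k .
\end{align*}

\begin{theorem}\label{thm:main}
Let $0<\gamma\le1/\beta$ and $\operatorname{rank}\bH_0\le r$. Put $\kappa=\lambda+1/\gamma-\beta$, so that $\kappa=\lambda<\beta$ for LPPG.
\begin{enumerate}
\item[(a)] Both $\{\bH_k\}$ and $\{\Hh\}$ are bounded, and $F(\bH_k)$ decreases to a limit $F^*$. Every accumulation point $\bH^*$ of $\{\bH_k\}$ satisfies $F(\bH^*)=F^*$ and $0\in\partial F(\bH^*)$.

\item[(b)] We have $\bG_k\in\partial F(\bH_{k+1})$, $\bG_k\to0$, and
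\[
\|\bG_k\|_F\le\kappa\|\bD_k\|_F\le(1/\gamma+L_f)\|\bD_k\|_F .
\]

\item[(c)] For every $K\ge0$,
\begin{equation}\label{eq:rate}
\min_{0\le i\le K}\|\partial F(\bH_{i+1})\|_F^2
\le\frac{2\kappa}{K+1}\big(F(\bH_0)-F^*\big).
\end{equation}

\item[(d)] If $\gamma<1/L_f$, then $\bD_k\to0$. If $\gamma=1/L_f$, then $\cH^*\bD_k\to0$. In that case $\bD_k\to0$ as well, provided that for every accumulation point $\bH^*$ the nearest matrix of rank at most $r$ to $\bH^*-\gamma\nabla f(\bH^*)$ is unique.
\end{enumerate}
\end{theorem}

The proof, given in Section~\ref{sec:mainproof}, derives one inequality and then reads each assertion from it.

\begin{remark}\label{rem:printed}
The statement of \cite[Theorem 1]{yao} goes beyond Theorem~\ref{thm:main} in exactly two places. It has
\[
c_0=\frac{(\beta-L_f)\beta^4}{(\alpha+\beta)^2}
\]
in place of $2\kappa$, and it asserts $\bD_k\to0$ at $\gamma=1/\beta$ without a proviso. Both are refuted in Section~\ref{sec:examples}. The second assertion was derived from the premise $\gamma<1/L_f$, and under that premise part (d) proves it.
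\end{remark}

\begin{remark}
The proof uses the projection step only through \eqref{eq:projection}. It therefore covers any inexact version of that step which does not increase $F$. It also covers multilevel Hankel operators, for which $\cH^*\cH$ is again diagonal and positive definite.
\end{remark}

\section{Counterexamples}\label{sec:examples}

Both examples use $r=1$, $\gamma=1/\beta$ and $\bH_0=\mathcal T_1\cH\bs$. In each, the data are exact samples of one damped exponential.

\subsection{The Rate Constant}

Since $L_f=\beta$, the printed constant $c_0$ is zero. If any other nonnegative number is substituted for $L_f$, it still satisfies $c_0\le\beta^3$. The next result excludes all these readings and shows that our bound $2\kappa<2\beta$ has the right order.

\begin{prop}\label{prop:constant}
Let $p=q=2$, $\Omega=\{0,1\}$, $\bs=[3,2,0]^{\mathsf T}$ and $\alpha=\beta^2$. There is $c>0$ such that, for all sufficiently small $\beta$,
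\[
\|\partial F(\bH_1)\|_F^2>c\beta\big(F(\bH_0)-F^*\big).
\]
\end{prop}

\subsection{The Limit of the Steps}

No rule for truncating equal singular values is specified in \cite{yao}. The next result uses this freedom to show that the proviso in Theorem~\ref{thm:main}(d) cannot be deleted. We make no claim about whether some special rule could replace it.

\begin{prop}\label{prop:steps}
Let $p=5$, $q=3$, $\Omega=\{1,4\}$, $s_1=6$, $s_4=4$ and $\alpha=\beta=1$. There is a single-valued choice of the map $\mathcal T_1$ for which no iterate is critical and $\|\bD_k\|_F>1$ for every $k$.
\end{prop}

\section{Conclusions}\label{sec:conclusions}

The PG step of LPPG is an exact proximal step for $F$ in a fixed seminorm, and the convergence theory follows from this fact. At the prescribed step size the seminorm sees only the skew-diagonal sums of a step. The residual depends only on those sums, which is why the method reaches critical points at the rate $O(1/K)$ even when its steps do not vanish.

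\section{Proofs}\label{sec:proofs}

The first two subsections contain the entire proof of Theorem~\ref{thm:main}. The last two verify the counterexamples.

\subsection{Proof of Prop. \ref{prop:quadratic}}

\begin{proof}
Put $\by=\bs+\beta\cH^*\bH$. In the definition of $f$, the terms involving $\bx$ are $\frac12\langle\bx,\cL^{-1}\bx\rangle-\langle\by,\bx\rangle$. Completing the square gives
\begin{equation}\label{eq:f}
f(\bH)=\tfrac12\|\bs\|^2+\tfrac\beta2\|\bH\|_F^2-\tfrac12\langle\by,\cL\by\rangle .
\end{equation}
Hence \eqref{eq:gradient} holds and $\nabla^2f=\beta\cI-\beta^2\cH\cL\cH^*$. This operator multiplies a Hankel matrix supported on skew diagonal $a$ by $\beta-\beta^2w_a/d_a$. It multiplies by $\beta$ on the orthogonal complement $\ker\cH^*$ of the Hankel matrices, whose complex dimension is $(p-1)(q-1)>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:mainproof}

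\begin{proof}
Let $\cQ=\gamma^{-1}\cI-\nabla^2f$. Then $0\preceq\cQ\preceq\kappa\cI$ and $\bG_k=\cQ\bD_k$. As $\kappa<1/\gamma$, the norm bounds in (b) follow.

\begin{enumerate}
\item \textbf{The Inequality:} Taylor's formula is exact for $f$, so for all $\bH$ and $\bZ$,
\begin{multline}\label{eq:surrogate}
f(\bH)+\tfrac12\|\bH-\bZ\|_{\cQ}^2\\
=\tfrac1{2\gamma}\|\bH-(\bZ-\gamma\nabla f(\bZ))\|_F^2+C(\bZ),
\end{multline}
where $C(\bZ)$ does not depend on $\bH$. By \eqref{eq:pg}, $\bH_{k+1}$ therefore minimizes $F+\frac12\|\cdot-\Hh\|_{\cQ}^2$. Expanding the square about $\bH_{k+1}$, we get, for every $\bH$,
\begin{equation}\label{eq:key}
\boxed{\begin{aligned}
F(\bH)\ge{}&F(\bH_{k+1})+\langle\bG_k,\bH-\bH_{k+1}\rangle\\
&-\tfrac12\|\bH-\bH_{k+1}\|_{\cQ}^2 .
\end{aligned}}
\end{equation}
By definition \eqref{eq:subgradient}, this shows $\bG_k\in\partial F(\bH_{k+1})$.

\item \textbf{Its Value at the Previous Point:} Take $\bH=\Hh$ in \eqref{eq:key}. Since $\|\bG_k\|_F^2\le\kappa\|\bD_k\|_{\cQ}^2$, together with \eqref{eq:projection} this gives
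\begin{equation}\label{eq:descent}
F(\bH_k)\ge F(\Hh)\ge F(\bH_{k+1})+\tfrac1{2\kappa}\|\bG_k\|_F^2 .
\end{equation}
Both sequences thus lie in $\{f\le F(\bH_0)\}$, which is bounded because $\nabla^2f\succ0$. Their objective values decrease to a common limit $F^*\ge0$. Summing \eqref{eq:descent} gives
\[
\sum_{k\ge0}\|\bG_k\|_F^2\le2\kappa\big(F(\bH_0)-F^*\big),
\]
which proves (c) and $\bG_k\to0$.

\item \textbf{Its Limit:} The feasible set is closed and $f$ is continuous, so $F=F^*$ at every accumulation point of either sequence. Along a subsequence with $\bH_{k+1}\to\bH^*$, inequality \eqref{eq:key} becomes
\begin{equation}\label{eq:limit}
F(\bH)+\tfrac12\|\bH-\bH^*\|_{\cQ}^2\ge F(\bH^*)\quad\text{for all }\bH .
\end{equation}
Hence $0\in\partial F(\bH^*)$, which completes (a).

\item \textbf{The Steps:} If $\gamma<1/L_f$, then $\cQ$ is invertible and $\bD_k=\cQ^{-1}\bG_k\to0$. If $\gamma=1/L_f$, then $\bG_k=\beta^2\cH\cL\cH^*\bD_k$ with $\cH\cL$ injective, so $\cH^*\bD_k\to0$. Let $(\bZ^*,\bH^*)$ be any accumulation point of the bounded sequence $(\Hh,\bH_{k+1})$. Since $\cQ(\bZ^*-\bH^*)=0$, both $\bZ^*$ and $\bH^*$ give equality in \eqref{eq:limit}. By \eqref{eq:surrogate}, both are nearest feasible matrices to $\bH^*-\gamma\nabla f(\bH^*)$. Under the proviso they coincide, and so $\bD_k\to0$.\qedhere
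\end{enumerate}
\end{proof}

\subsection{Proof of Prop. \ref{prop:constant}}

\begin{proof}
All limits are taken as $\beta\to0$. We have $\cL\bs\to\bs$ and $\beta\cL\to\operatorname{diag}(0,0,1)$. By \eqref{eq:gradient}, uniformly on bounded sets,
\[
\bH-\tfrac1\beta\nabla f(\bH)\to
\begin{bmatrix}3&2\\2&\bH[1,1]\end{bmatrix}.
\]
The matrix $\cH\bs$ has eigenvalues $4$ and $-1$, with leading eigenvector $\boldsymbol v=[2,1]^{\mathsf T}$. Thus $\bH_{0,\frac12}=t\boldsymbol v\boldsymbol v^{\mathsf T}$, where $t$ is real and solves the linear equation $\langle\nabla f(t\boldsymbol v\boldsymbol v^{\mathsf T}),\boldsymbol v\boldsymbol v^{\mathsf T}\rangle=0$. After division by $\beta$, this equation tends to $4(4t-3)+4(2t-2)=0$. Hence $t\to5/6$, and the next matrix to be truncated tends to
\[
\bY=\begin{bmatrix}3&2\\2&5/6\end{bmatrix}.
\]

The eigenvalues of $\bY$ are nonzero and have distinct moduli, and its eigenvectors have no zero coordinate. It follows that $\bH_1\to\bar{\bH}=\mathcal T_1\bY$, and that both $\bar{\bH}$ and $\bY-\bar{\bH}$ have a nonzero $[1,1]$ entry. From $\bG_0=\beta^2\cH\cL\cH^*\bD_0$ we obtain
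\[
\tfrac1\beta\langle\bG_0,\bH_1\rangle\to
(\bY-\bar{\bH})[1,1]\cdot\bar{\bH}[1,1]\ne0 .
\]
Since $F$ is smooth along the line spanned by $\bH_1$, all subgradients at $\bH_1$ have the same inner product with $\bH_1$. Therefore $\|\partial F(\bH_1)\|_F\ge c'\beta$ for some $c'>0$ and all small $\beta$. On the other hand, choosing $\bx=\bs$ in the definition of $f$ gives $F(\bH_0)-F^*\le F(\bH_0)=O(\beta)$.
\end{proof}

\subsection{Proof of Prop. \ref{prop:steps}}

\begin{proof}
A signal with values $(a,b)$ on $\Omega$ and zeros elsewhere has the Hankel matrix
\[
\bX(a,b)=\begin{bmatrix}
0&a&0\\ a&0&0\\ 0&0&b\\ 0&b&0\\ b&0&0
\end{bmatrix}.
\]
For $j\in\{0,1\}$, let $\bE_j(a,b)$ keep column $j$ of this matrix and set the others to zero. The columns are orthogonal and the first two have the same, largest, norm. Hence each $\bE_j(a,b)$ is a rank-one truncated SVD of $\bX(a,b)$. Here $d_1=4$ and $d_4=5$. For $\bE=\bE_j(a,b)$ and either $j$, formulas \eqref{eq:f} and \eqref{eq:gradient} give
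\begin{align}
f(\bE)&=\text{const}+\tfrac38|a-2|^2+\tfrac25|b-1|^2,\label{eq:plane}\\
\bE-\nabla f(\bE)&=\bX\big(\tfrac{6+a}4,\tfrac{4+b}5\big).\nonumber
\end{align}

Keep the two columns alternately, so that $\bH_k=\bE_{k\bmod2}(a_k,b_k)$ with $(a_0,b_0)=(6,4)$. Suppose that $0<a_k<2b_k$, which holds for $k=0$. The projection step multiplies $\bH_k$ by a scalar $t$. By \eqref{eq:plane}, $t$ is a weighted mean of $1/b_k$ and $2/a_k$ with positive weights, so $1/b_k<t<2/a_k$. Consequently
\[
0<a_{k+1}=\frac{6+ta_k}4<2,\qquad b_{k+1}=\frac{4+tb_k}5>1,
\]
and the induction continues. Since $\Hh$ and $\bH_{k+1}$ occupy different columns, $\|\bD_k\|_F\ge b_{k+1}>1$.

It remains to check that one map $\mathcal T_1$ produces all these choices. We have $(a_k,b_k)\ne(2,1)$, so by \eqref{eq:plane} no iterate is critical. Hence $\bG_k\ne0$, and $F(\bH_k)$ decreases strictly by \eqref{eq:descent}. As $F(\bH_k)$ depends only on $(a_k,b_k)$, the matrices $\bX(a_k,b_k)$ are pairwise distinct. No matrix is truncated twice, so the choices are consistent.
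\end{proof}

\end{document}
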